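# Variance Reduction Without Smoothing for Sum-Max Problems with Regular Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of a known strongly convex function plus an average of $m$ pairwise maxima of smooth convex functions, and count evaluations of the individual functions and their gradients. With condition number $\kappa$, the accelerated prox-linear method needs $\tilde O(m\sqrt\kappa)$ evaluations, whereas a sum without maxima needs only $\tilde O(m+\sqrt{m\kappa})$. We give a randomized method that needs $\tilde O(\vartheta m+\sqrt{m\kappa})$ evaluations, where $\vartheta$ measures how abruptly the curvature of a term can change. This constant is $1$ for quadratics and $O(d^2)$ for convex polynomials of degree $d$ on a bounded domain. For quadratics and for fixed degree, the maxima therefore cost only logarithmic factors. The method converges linearly, has no smoothing parameter, and solves $\tilde O(\vartheta+\sqrt\kappa)$ subproblems with affine terms. We also show that the term $\vartheta m$ is necessary, up to logarithms, on problems with $m$ and $\kappa$ polynomial in $\vartheta$, for methods that evaluate at feasible points and choose the indices independently of the data.

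## 1 Introduction

Our subject is the sum-max problem

$$\min_{x\in\mathbb R^n}\Big\{F(x)=f(x)+\frac1m\sum_{i=1}^m\max\big[\alpha_ih_i(x),\ \beta_ih_i(x)\big]\Big\},\qquad 0\le\alpha_i\le\beta_i\le1 . \tag{1}$$

The function $f$ is known, proper, closed and $\mu$-strongly convex. It may include constraints and affine max-terms with slopes of any sign. The functions $h_i$ are convex with $L$-Lipschitz gradients, and $\kappa=L/\mu\ge1$. The bound $\beta_i\le1$ is a normalization. One *evaluation* returns $h_i(x)$ and $\nabla h_i(x)$ for one index and one point. Evaluations dominate the cost when, for instance, each $h_i$ is a quadratic cost obtained by solving a state equation.

We treat (1) as a case of

$$F(x)=f(x)+\Phi(h(x)),\qquad \Phi(\xi)=\max_{u\in U}\langle u,\xi\rangle,\qquad \langle u,\xi\rangle=\frac1m\sum_{i=1}^m u_i\xi_i , \tag{2}$$

where $h=(h_1,\dots,h_m)$ and $U\subseteq[0,1]^m$ is a known nonempty closed convex set. After scaling, (2) also covers conditional value at risk and spectral risks.

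**Smoothing, multipliers and sampling.** Zibulevsky [18] pointed out that an accurate solution by smoothing requires an extreme smoothing parameter, and introduced multipliers to avoid this. He proved that the dual accumulation points are optimal, but gave no rate. Once the optimal multipliers are known, (1) reduces to a smooth finite sum. Such a sum is minimized with $\tilde O(m+\sqrt{m\kappa})$ evaluations [1, 10], where $\tilde O$ hides logarithmic factors. This order is optimal for smooth sums [15]. For incremental methods whose iterates stay in the span of the gradients, it is optimal already on quadratics [10]. We ask how many more evaluations are needed because the multipliers are unknown.

Two standard approaches give partial answers. One may linearize all the $h_i$ and keep the maxima. With acceleration this takes $\tilde O(\sqrt\kappa)$ subproblems and $\tilde O(m\sqrt\kappa)$ evaluations [13, Section 2.3], [9]. Alternatively, one may smooth the maxima [14] and sample the terms. For accuracy $\varepsilon$ this takes $\tilde O\big(m+\sqrt{m\kappa}+L_0\sqrt{m/(\mu\varepsilon)}\big)$ evaluations, where $L_0$ bounds $\|\nabla h_i\|$.

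Other sampling methods also depend on gradient bounds. For unit Lipschitz constants and radius, and $L=O(1/\varepsilon)$, Carmon and Hausler [5] obtain $\tilde O(m\varepsilon^{-2/3}+\sqrt m\,\varepsilon^{-1})$ on a class containing conditional value at risk. The linear rate in [12] requires a strongly convex penalty on the multipliers. Incremental prox-linear methods for nonconvex compositions are studied in [7, 16]. For a single maximum of $m$ smooth functions, $\Omega(m\varepsilon^{-1/3})$ evaluations are necessary [6]. In our normalization that problem has its curvature multiplied by $m$, and we do not improve on it.

**Results.** We prove the bound

$$\tilde O\big(\vartheta m+\sqrt{m\kappa}\big)$$

for terms that satisfy the curvature condition (h2) below with constant $\vartheta$. The bound is logarithmic in $1/\varepsilon$ and independent of $n$ and $L_0$. For bounded $\vartheta$, it saves a factor $\min\{\sqrt m,\sqrt\kappa\}$ over the accelerated prox-linear method with the same number of subproblems, both up to logarithms. To our knowledge this is new even for quadratic terms. Section 6 shows that the factor $\vartheta$ cannot be removed for methods that, like ours, choose indices independently of the data and evaluate at feasible points.

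An ordinary variance-reduced estimate of $h_i$ may lie above $h_i$, and the maximum over $u$ picks out these errors. We construct estimates that are minorants up to a controlled quadratic error. The price of lowering them is recovered from a telescoping sum over dyadic time scales. We borrow three-sequence acceleration from [3, 9], gradient extrapolation from [11], and nested or tree-structured sampling from [2, 17]. The new ingredients are Lemma 1 and the cancellation in Proposition 4.

## 2 Extrapolating the tangent planes

Let $X=\operatorname{dom}f$, let $R\le\infty$ be its diameter, and let $X^+$ be the set of points within distance $R$ of $X$. For a convex differentiable function $g$ on $\mathbb R^n$, write

$$\ell_a(x)=g(a)+\nabla g(a)^T(x-a),\qquad D(x,a)=g(x)-\ell_a(x).$$

For $g=h_i$ we write $\ell_{i,a}$ and $D_i$. Each $h_i$ is convex and differentiable on $\mathbb R^n$, and has the following properties for a known $\vartheta\ge1$:

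(h1) $\nabla h_i$ is $L$-Lipschitz on $X^+$;

(h2) for all $a,x\in X$ and $0<\tau\le1/\vartheta$,

$$D_i\big(a-\tau(x-a),\,a\big)\le\vartheta\tau^2\Big[D_i(x,a)+\frac\mu4\|x-a\|^2\Big].$$

Property (h2) says that curvature just behind $a$ must also show, in part, on the segment from $a$ to $x$. It always holds with $\vartheta=2\kappa$, but our bound is useful only for much smaller values.

**Proposition 1** [regular terms] *A convex function $g$ satisfies (h2) with*

*(a) $\vartheta=1$, if $g$ is quadratic;*

*(b) $\vartheta=16d^2$, if $g$ is a polynomial of degree at most $d\ge2$;*

*(c) $\vartheta=4+2M$, if for all $a,x\in X$ the function $\varphi(t)=g(a+t(x-a))$ satisfies $|\varphi'''|\le M\varphi''$ on $[-1,1]$;*

*(d) $\vartheta=O_q\big(1+(M_qR^{q-1}/\mu)^{1/q}\big)$, if $R<\infty$, $q\ge2$, and the $q$-th derivative of $g$ is $M_q$-Lipschitz on $X^+$ in operator norm.*

The proof is in Appendix B. Case (c) is the self-concordance-type condition of Bach [4]; a related stability assumption is used for Newton's method in [8]. It holds with $M=R\max_j\|c_j\|$ for any nonnegative combination of the functions $\log(1+e^{c_j^Tx})$ and $e^{c_j^Tx}$.

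If $g$ satisfies (h1), then for $a,b,x\in X$

$$\|\nabla g(b)-\nabla g(a)\|^2\le2L\,D(b,a),\qquad D(x,a)\le2D(b,a)+L\|x-b\|^2 . \tag{3}$$

For the first inequality, take a gradient step of size $1/L$ from $b$ on the nonnegative function $D(\cdot,a)$. The step stays in $X^+$. For the second, expand $D(\cdot,a)$ at $b$ and use the first.

**Lemma 1** [extrapolated minorant] *Let $g$ satisfy (h2), let $a,b\in X$ and $\lambda\ge1$. Then for all $x\in X$,*

$$\ell_b(x)+\lambda\big(\ell_b(x)-\ell_a(x)\big)-2\vartheta\lambda^2D(b,a)\le g(x)+\frac\mu4\|x-b\|^2 . \tag{4}$$

**Proof.** Put $\Delta=\ell_b-\ell_a$, $\tau=1/(\vartheta\lambda)$ and $y=b-\tau(x-b)$. The function $\Delta$ is affine, $\Delta(b)=D(b,a)$, and $\ell_a\le g$. Hence

$$(1+\tau)D(b,a)-\tau\Delta(x)=\Delta(y)\ge-D(y,b)\ge-\vartheta\tau^2\Big[D(x,b)+\frac\mu4\|x-b\|^2\Big].$$

Multiplication by $\lambda/\tau$ gives

$$\lambda\Delta(x)\le(\lambda+\vartheta\lambda^2)D(b,a)+D(x,b)+\frac\mu4\|x-b\|^2 .$$

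Since $\lambda\le\vartheta\lambda^2$, this proves (4). □

## 3 Lagrangian and duality

Following [18], we use the Lagrangian and dual function

$$\mathcal L(x,u)=f(x)+\langle u,h(x)\rangle,\qquad G(u)=\min_x\mathcal L(x,u),\qquad u\in U .$$

Let $x^*$ minimize $F$, and let $F^*=F(x^*)$. The minimax theorem gives $u^*\in U$ with $G(u^*)=F^*$. Put

$$H(x)=\langle u^*,h(x)\rangle,\qquad \Lambda(x)=f(x)+H(x)-F^* .$$

From now on $\ell_a$ and $D$ without an index refer to $H$, which is convex and satisfies (h1). We have $0\le\Lambda\le F-F^*$, so $x^*$ minimizes $\Lambda$ and

$$\Lambda(x)\ge\frac\mu2\|x-x^*\|^2 . \tag{5}$$

The method will decrease $\Lambda$ without knowing $u^*$. The following standard step converts a small value of $\Lambda$ into a small duality gap.

**Lemma 2** [prox-linear step] *For $z\in X$, let $(z^+,u^+)$ be a saddle point of $f(x)+\langle u,(\ell_{i,z}(x))_i\rangle+\frac L2\|x-z\|^2$ on $X\times U$. Then*

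$$F(z^+)-F^*\le\frac L2\|z-x^*\|^2,\qquad F(z^+)-G(u^+)\le4\kappa L\|z-x^*\|^2 .$$

**Proof.** Let $F_z=f+\Phi((\ell_{i,z})_i)$. On $X$ we have $F_z\le F\le F_z+\frac L2\|\cdot-z\|^2$. The last function is $L$-strongly convex and is minimized at $z^+$, so

$$F(z^+)+\frac L2\|z^+-x^*\|^2\le F^*+\frac L2\|z-x^*\|^2 .$$

This gives the first claim, and also $\|z^+-z\|\le2\|z-x^*\|$.

The function $f+\langle u^+,(\ell_{i,z})_i\rangle$ is a $\mu$-strongly convex minorant of $\mathcal L(\cdot,u^+)$. At $z^+$ it has value $F_z(z^+)$ and subgradient $L(z-z^+)$. Therefore

$$G(u^+)\ge F(z^+)-\frac L2(1+\kappa)\|z^+-z\|^2 ,$$

and the second claim follows. □

## 4 Method of extrapolated minorants

Let $N=2^{K-1}$ be the least power of two with $N\ge\max\{2,\min\{\sqrt m,\sqrt\kappa/\vartheta\}\}$. Thus $2\le K\le2+\frac12\log_2m$. Set

$$J=\Big\lceil\max\big\{20\vartheta K^3,\ 5K\sqrt{\kappa/m}\big\}\Big\rceil,\qquad\gamma=\frac1{JN}, \tag{6}$$

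$$\theta_k=2^{k-K},\qquad\lambda_k=\frac{K(K-k)-\sum_{j\le k}\theta_j}{\theta_k},\qquad k=0,\dots,K-1 . \tag{7}$$

These choices give

$$\sum_k\theta_k<1,\qquad\lambda_k\ge1,\qquad\theta_k\lambda_k\le K^2,\qquad 5K\sqrt\kappa\le JN=O\big(K^3(\vartheta+\sqrt\kappa)\big). \tag{8}$$

For $1\le k\le K$, divide the iterations $t=0,1,\dots$ into consecutive *$k$-blocks* of length $2^{k-1}$. A $0$-block is a single iteration.

A *stage* starts from a point $x_0\in X$ with $v_{-1}=w=x_0$. At each iteration $t=0,\dots,8JN-1$ it does the following.

1. **Choose the reference points.** Put $a_0=(1-\gamma)x_t+\gamma v_{t-1}$. For $k\ge1$, put $a_k=x_{t'}$, where $t'$ is the first iteration of the current $k$-block.

2. **Sample.** If a $K$-block begins, evaluate all terms at $a_K$. For each $k<K$ for which a $k$-block begins, draw a new set $I_k$, including each index independently with probability $\theta_k$. Evaluate the terms of $I_k$ at $a_k$ and $a_{k+1}$.

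3. **Form the affine models.**
$$c_{ik}=\ell_{i,a_k}+\lambda_k(\ell_{i,a_k}-\ell_{i,a_{k+1}})-2\vartheta\lambda_k^2D_i(a_k,a_{k+1}),$$
$$\hat h_i=\ell_{i,a_K}+\frac1K\sum_{k=0}^{K-1}\mathbf 1[i\in I_k]\,(c_{ik}-\ell_{i,a_K}). \tag{9}$$

4. **Solve the subproblem.**
$$v_t=\arg\min_v\Big\{f(v)+\Phi(\hat h(v))+\frac\mu{2\gamma}\|v-v_{t-1}\|^2+\frac{\mu J}2\|v-w\|^2\Big\}. \tag{10}$$

5. **Update.** Put $x_{t+1}=(1-\gamma)x_t+\gamma v_t$. If a $K$-block ends, replace $w$ by the mean of the points $v_t$ of that block.

The stage returns the mean $\bar x$ of $x_0,\dots,x_{8JN-1}$.

The complete method takes a prox-linear step from the initial point. It then runs several stages, each starting from the preceding output, and ends with another prox-linear step. Subproblem (10) has the same form as the prox-linear subproblem, with one affine function per term, and needs no evaluations. We assume that subproblems are solved exactly.

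## 5 Convergence of the method

The analysis rests on three properties of the models. The proofs for this section are in Appendix A. The first property holds for every outcome of the sampling.

**Proposition 2** *At each iteration,*

$$f(x^*)+\Phi(\hat h(x^*))\le F^*+\frac\mu4\max_k\|a_k-x^*\|^2 .$$

The second concerns only the multiplier $u^*$. With the reference points of iteration $t$, define

$$P_t=K\ell_{a_0}-\sum_{k=1}^{K-1}\ell_{a_k},\qquad W_t=\sum_{k=0}^{K-1}\frac{D(a_k,a_{k+1})}{\theta_k}.$$

**Proposition 3** *There is a random affine function $Z_t$ such that*

$$\langle u^*,\hat h(\cdot)\rangle\ge P_t-2\vartheta K^3W_t+Z_t,\qquad\mathbb E\,Z_t(w)=0,\qquad\mathbb E\|\nabla Z_t\|^2\le\frac{5LK^2}m\,\mathbb E\,W_t .$$

Thus $W_t$ controls both the lowering of the models and the sampling error. The negative coefficients in $P_t$ pay for it.

**Proposition 4** *For every outcome, with sums taken over a stage,*

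$$\sum_t\Big[\gamma P_t(v_t)-\frac{W_t}{5N}+\frac\mu2\|v_t-v_{t-1}\|^2\Big]\ge\sum_t\big[H(x_{t+1})-(1-\gamma)H(x_t)\big].$$

**Lemma 3** [one stage] *$\mathbb E\,\Lambda(\bar x)\le\frac12\Lambda(x_0)$.*

**Theorem 1** [evaluation complexity] *In problem (2), let $f$ be $\mu$-strongly convex, and let the convex functions $h_i$ satisfy (h1) and (h2). Suppose that the initial point lies in $X$ within distance $r$ of $x^*$, and let $0<\varepsilon\le Lr^2$. After $S=\lceil\log_2(4\kappa^2Lr^2/\varepsilon)\rceil$ stages, the method returns $x\in X$ and $u\in U$ with*

$$\mathbb E\,[F(x)-G(u)]\le\varepsilon .$$

*The expected number of evaluations is*

$$O\Big(\big(\vartheta m\log^4(2m)+\sqrt{m\kappa}\,\log^2(2m)\big)\,S\Big),$$

*and the number of subproblems is $O\big((\vartheta+\sqrt\kappa)\log^3(2m)\,S\big)$.*

**Corollary 1** [no strong convexity] *Let $f$ be proper, closed and convex with $R<\infty$. Let the convex functions $h_i$ satisfy (h1), and let $0<\varepsilon\le LR^2$. A point with $\mathbb E\,F(x)-F^*\le\varepsilon$ can be found with*

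$$\tilde O\big(\vartheta m+\sqrt{mLR^2/\varepsilon}\big)$$

*expected evaluations. Here $\vartheta$ is $1$, $16d^2$, $4+2M$ or $O_q\big(1+(M_qR^{q+1}/\varepsilon)^{1/q}\big)$ when the terms fall under case (a), (b), (c) or (d) of Proposition 1, respectively.*

**Longer maxima.** Both results also hold for $f+\frac1m\sum_i\max_jh_{ij}$, if each $h_{ij}$ satisfies the assumptions and one evaluation returns all the finitely many functions with a given $i$. Apply (9) to each $h_{ij}$, using the same sets $I_k$. The proofs are unchanged. The outer function is still monotone and increases by at most $c$ when its arguments increase by at most $c\ge0$. The function $\sum_ju^*_{ij}h_{ij}$, which replaces $u_i^*h_i$, is convex and satisfies (h1).

## 6 An example that needs the factor $\vartheta$

Call a method *oblivious* if it evaluates only at points of $X$, and its sequence of indices depends only on the numerical parameters and its own random bits. Its points may depend arbitrarily on $f$ and on all earlier answers. The method of Section 4 is oblivious.

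As in the chain constructions of [6, 15], the example consists of links that must be discovered in order. Here the chain is a hidden path in a tree, and a link remains masked until a constant fraction of all the terms has been examined.

### 6.1 Problem formulation

Take integers $T$ and $m\ge T^6$, and put

$$\delta=\frac1{100T},\qquad s=\frac{\delta^2m}{32},\qquad\mu=\frac s{100Tm},\qquad\varepsilon=\frac s{5m}.$$

Consider the complete binary tree with depths $0,\dots,T-1$, and denote the parent of a node $\omega$ by $\omega'$. Choose independently:

- a uniformly random path $\omega_0,\dots,\omega_{T-1}$ from the root to a leaf;
- for each node, a set $\Gamma_\omega\subseteq\{1,\dots,m\}$ containing each index with probability $\delta^2$, and a subset $S_\omega$ retaining each element of $\Gamma_\omega$ with probability $1/32$.

Thus $\mathbb E|S_\omega|=s$. The sets $\Gamma_\omega$ are known to the method. For $y\in[0,1]^m$ define

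$$B_\omega(y)=\frac1s\sum_{i\in S_\omega}y_i,\qquad C_\omega(y)=\frac1{16s}\sum_{i\in\Gamma_\omega}y_i+\frac1s\max_{I\subseteq\Gamma_\omega,\ |I|\le s/16}\ \sum_{i\in I}y_i .$$

The variable is $x=(y,\eta)$, with one coordinate $\eta_\omega$ per node and Euclidean norm $\|x\|^2=\|y\|_2^2/s+\|\eta\|_2^2$. Let $f=\frac\mu2\|x\|^2$ on the polytope

$$X=\Big\{0\le y\le1,\quad 0\le\eta\le1,\quad\sum_\omega\eta_\omega\le T,\quad\eta_\omega\ge C_\omega(y)-\delta\ \text{ for all }\omega\Big\},$$

and $f=\infty$ elsewhere.

Let $\rho$ vanish on $(-\infty,0]$, with $\rho''$ proportional to $(t(2\delta-t))_+^\nu$ and $\int\rho''=1$. The integer $\nu=O(\log T)$ is fixed in Appendix C. Then $(t-\delta)_+\le\rho(t)\le t_+$. For each node other than the root, put

$$A_\omega(x)=\rho(\eta_{\omega'}-\delta)+\mathbf 1[\omega\text{ is on the path}]\ \rho\big(B_{\omega'}(y)-\eta_{\omega'}-2\delta\big). \tag{11}$$

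We call the second summand the *link* leaving $\omega'$. Finally, take $\alpha_i=0$, $\beta_i=1$ and

$$h_i(x)=\mathbf 1[i\in S_{\omega_0}]+\sum_{\omega\ne\omega_0}\mathbf 1[i\in S_\omega]\,A_\omega(x)-y_i .$$

### 6.2 Result

**Theorem 2** [lower bound for oblivious methods] *Let $T$ exceed an absolute constant, and let $m\ge T^6$. Fix an oblivious method that makes fewer than*

$$\Big\lfloor\frac m{32}\Big\rfloor\Big\lfloor\frac T{\lceil2\log_2m\rceil}\Big\rfloor$$

*evaluations. With probability at least $3/4$, over the problem and the method, both of the following hold:*

*(a) the problem satisfies (h1) and (h2) with $\vartheta=O(T\log T)$ and $\kappa=O(T^5\log T)$, and $\|x^*\|^2\le10T$;*

*(b) the output $x$ has $F(x)-F^*>\varepsilon$.*

The proof is in Appendix C. For $m=T^6$, oblivious methods therefore need $\Omega(\vartheta m/\log^2m)$ evaluations on this class. Theorem 1, with initial point $0$, gives $O(\vartheta m\log^5m)$.

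## 7 Conclusions

For sum-max problems with quadratic terms, or more generally with bounded $\vartheta$, not knowing the multipliers costs only logarithmic factors in the number of evaluations. For oblivious methods, the additional cost $\vartheta m$ is sharp up to logarithms in the range of Section 6.

These results count evaluations and subproblems, and do not bound the arithmetic cost of solving a subproblem. They give no improvement when $\vartheta\ge\sqrt\kappa$, which can happen if only the gradients are Lipschitz. We have not determined whether an adaptive choice of indices can remove the factor $\vartheta$.

## Appendix A

**Proof of Proposition 2.** By (9), $\hat h_i$ is a convex combination of $\ell_{i,a_K}\le h_i$ and some of the functions $c_{ik}$. Lemma 1 gives

$$\hat h_i(x^*)\le h_i(x^*)+\frac\mu4\max_k\|a_k-x^*\|^2 .$$

The claim follows because $U\subseteq[0,1]^m$. □

**Proof of Proposition 3.** Define $c_{ik}$ for all $i$, whether sampled or not. Put $Z_t=\sum_kZ_{tk}$, where

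$$Z_{tk}=\frac1{Km}\sum_i\big(\mathbf 1[i\in I_k]-\theta_k\big)\,u_i^*\,(c_{ik}-\ell_{i,a_K}).$$

Let $\Delta_j=\ell_{a_j}-\ell_{a_{j+1}}$ and $d_j=D(a_j,a_{j+1})$. Since $\ell_{a_k}-\ell_{a_K}=\sum_{j\ge k}\Delta_j$,

$$\langle u^*,\hat h\rangle-Z_t=\ell_{a_K}+\frac1K\sum_j\Big(\theta_j\lambda_j+\sum_{k\le j}\theta_k\Big)\Delta_j-\frac{2\vartheta}K\sum_j\theta_j\lambda_j^2d_j .$$

By (7), the coefficient of $\Delta_j$ is $K-j$, so the first two terms add up to $P_t$. By (8), the subtracted term is at most $2\vartheta K^3W_t$.

Order the draws by time, and simultaneous draws by decreasing $k$. Before the current $I_k$ is drawn, the points $a_k,a_{k+1},\dots,a_K,w$ are determined, and so are the functions $Z_{tj}$ with $j>k$. Conditionally on this history, $Z_{tk}$ has mean zero. Hence $\mathbb E\,Z_t(w)=0$ and $\mathbb E\|\nabla Z_t\|^2=\sum_k\mathbb E\|\nabla Z_{tk}\|^2$.

Let $g_{ij}=u_i^*(\nabla h_i(a_j)-\nabla h_i(a_{j+1}))$. Applying (3) to $u_i^*h_i$ gives $\frac1m\sum_i\|g_{ij}\|^2\le2Ld_j$. The gradient of $u_i^*(c_{ik}-\ell_{i,a_K})$ is $\lambda_kg_{ik}+\sum_{j\ge k}g_{ij}$. The indicators are independent, so

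$$\mathbb E\|\nabla Z_{tk}\|^2\le\frac{\theta_k}{K^2m}\,\mathbb E\Big[4L\lambda_k^2d_k+4LK\sum_jd_j\Big]\le\frac{4L}m\,\mathbb E\Big[\frac{K^2d_k}{\theta_k}+\frac{\theta_k}K\sum_jd_j\Big].$$

Sum over $k$, and use $\sum_k\theta_k<1$, $\sum_jd_j\le W_t$ and $4/K\le K^2$. □

**Proof of Proposition 4.** For $k\ge1$, let $E_k$ be the sum of $D(x_{t''},x_{t'})$ over the $k$-blocks $[t',t'')$ of the stage. Let $V=\sum_t\|v_t-v_{t-1}\|^2$. Since $\ell_a$ is affine,

$$\gamma\ell_a(v_t)=\big[H(x_{t+1})-(1-\gamma)H(x_t)\big]-\big[D(x_{t+1},a)-(1-\gamma)D(x_t,a)\big].$$

For $a=a_0$, the last bracket is at most $\frac12L\gamma^2\|v_t-v_{t-1}\|^2$, because $x_{t+1}-a_0=\gamma(v_t-v_{t-1})$. For $a=a_k$ with $k\ge1$, it is at least $D(x_{t+1},a)-D(x_t,a)$. These differences add up to $D(x_{t''},x_{t'})$ over a $k$-block. The coefficients of $P_t$ sum to one, so

$$\sum_t\gamma P_t(v_t)\ge\sum_t\big[H(x_{t+1})-(1-\gamma)H(x_t)\big]+\sum_{k=1}^{K-1}E_k-\frac K2L\gamma^2V. \tag{12}$$

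For $k\ge1$, a $(k+1)$-block consists of two $k$-blocks. During the first, $D(a_k,a_{k+1})=0$. During the second, it equals the contribution of the first to $E_k$. As $2^{k-1}/\theta_k=N$, level $k$ contributes at most $NE_k$ to $\sum_tW_t$.

At level $0$ we have $1/\theta_0=2N$ and $a_1=x_t$. By (3),

$$D(a_0,x_t)\le2D(x_{t+1},x_t)+L\gamma^2\|v_t-v_{t-1}\|^2 .$$

Together these bounds give

$$\frac1{5N}\sum_tW_t\le\sum_{k=1}^{K-1}E_k+\frac25L\gamma^2V. \tag{13}$$

By (8), $(K/2+2/5)L\gamma^2\le\mu/2$. Subtracting (13) from (12) proves the claim. □

**Proof of Lemma 3.** Put $\sigma_t=\|v_t-x^*\|^2$, $\pi_0=\sigma_{-1}$ and $\pi_{t+1}=(1-\gamma)\pi_t+\gamma\sigma_t$. Convexity gives $\|x_t-x^*\|^2\le\pi_t$. Since $(1-\gamma)^N\ge\frac12$, we have $\pi_{t'}\le2\pi_t$ whenever $0\le t-t'\le N$. Also $\gamma\sigma_{t-1}\le\pi_t$. Therefore all reference points of iteration $t$ satisfy $\|a_k-x^*\|^2\le2\pi_t$.

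The objective in (10) is $(\mu+\mu/\gamma+\mu J)$-strongly convex. Compare its values at $v_t$ and $x^*$, use Proposition 2, and multiply by $\gamma$:

$$\begin{aligned}
&\gamma\Big[f(v_t)+\Phi(\hat h(v_t))+\frac{\mu J}2\|v_t-w\|^2-F^*\Big]+\frac\mu2\|v_t-v_{t-1}\|^2\\
&\qquad\le\frac\mu2\Big[\gamma(\pi_t-\sigma_t)+(\sigma_{t-1}-\sigma_t)+\frac{\|w-x^*\|^2-\sigma_t}N\Big].
\end{aligned}\tag{14}$$

Each of the three terms in the right bracket has sum at most $\sigma_{-1}$ over the stage. The first equals $\pi_t-\pi_{t+1}$, so the first two telescope. The third telescopes over $K$-blocks, since the new value of $\|w-x^*\|^2$ is at most the block mean of $\sigma_t$. By (5), the right sides sum to at most $3\Lambda(x_0)$.

On the left, use $\Phi(\hat h(v_t))\ge\langle u^*,\hat h(v_t)\rangle$ and

$$Z_t(v_t)+\frac{\mu J}2\|v_t-w\|^2\ge Z_t(w)-\frac{\|\nabla Z_t\|^2}{2\mu J}.$$

By (6),

$$\gamma\Big(2\vartheta K^3+\frac{5\kappa K^2}{2mJ}\Big)\le\frac{\gamma J}5=\frac1{5N}.$$

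Proposition 3 now shows that the left side of (14) has expectation at least

$$\mathbb E\Big[\gamma f(v_t)-\gamma F^*+\gamma P_t(v_t)-\frac{W_t}{5N}+\frac\mu2\|v_t-v_{t-1}\|^2\Big].$$

Sum over $t$, apply Proposition 4, and use $\gamma f(v_t)\ge f(x_{t+1})-(1-\gamma)f(x_t)$. The result is

$$\mathbb E\sum_t\big[\Lambda(x_{t+1})-(1-\gamma)\Lambda(x_t)\big]\le3\Lambda(x_0).$$

Since $\Lambda\ge0$, it follows that $\gamma\sum_t\mathbb E\,\Lambda(x_t)\le4\Lambda(x_0)$. There are $8/\gamma$ iterations, and $\Lambda$ is convex. □

**Proof of Theorem 1.** By Lemma 2, the first stage starts with $\Lambda\le Lr^2/2$. By Lemma 3 and (5), the output $z$ of stage $S$ satisfies $\mathbb E\|z-x^*\|^2\le2^{-S}\kappa r^2$. Lemma 2 then gives the stated duality gap.

In one $K$-block, the full pass costs $m$ evaluations. In expectation, level $0$ costs $2N\theta_0m=m$, and each other level costs $2(N/2^{k-1})\theta_km=2m$. A stage therefore uses $16JKm$ expected evaluations and $8JN$ subproblems. Substitute (6) and (8). □

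**Proof of Corollary 1.** Choose $z\in X$ and add $\frac\mu2\|x-z\|^2$ to $f$, with $\mu=\varepsilon/R^2$. This changes $F$ by at most $\varepsilon/2$ on $X$. Apply Proposition 1 and Theorem 1 with $r=R$ and accuracy $\varepsilon/2$. □

## Appendix B

**Proof of Proposition 1.** Here $D$ refers to $g$. Put $\varphi(t)=D(a+t(x-a),a)$ and $\psi=\varphi''\ge0$. Then

$$\varphi(1)=\int_0^1(1-t)\psi(t)\,dt,\qquad\varphi(-\tau)\le\frac{\tau^2}2\max_{[-\tau,0]}\psi .$$

(a) The function $\psi$ is constant, so $\varphi(-\tau)=\tau^2\varphi(1)$.

(b) Let $\Psi=\max_{[0,1/2]}\psi$. Markov's inequality for polynomials, applied repeatedly, gives $|\psi^{(j)}|\le(4d^2)^j\Psi$ on $[0,\frac12]$. The case $j=1$ gives $\int_0^{1/2}\psi\ge\Psi/(8d^2)$, hence $\varphi(1)\ge\Psi/(16d^2)$. Taylor expansion at $0$ gives $\psi\le e^{1/4}\Psi\le2\Psi$ on $[-1/(16d^2),0]$. Thus $\varphi(-\tau)\le16d^2\tau^2\varphi(1)$.

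(c) On $[0,1]$ we have $\psi(t)\ge\psi(0)e^{-Mt}\ge\psi(0)(1-t)^M$, so $\varphi(1)\ge\psi(0)/(2+M)$. On $[-1/\vartheta,0]$ we have $\psi\le e^{1/2}\psi(0)\le2\psi(0)$. Thus $\varphi(-\tau)\le(2+M)\tau^2\varphi(1)$.

(d) Let

$$Q=M_qR^{q-1}\|x-a\|^2,\qquad\zeta=\min\Big\{\frac12,\ \Big(\frac\mu{4M_qR^{q-1}}\Big)^{1/q}\Big\}.$$

The Taylor polynomial $p$ of $\psi$ at $0$, of degree $q-2$, satisfies $|\psi-p|\le Q\zeta^{q-1}$ on $[-\zeta,\zeta]$. By equivalence of norms and scaling, there is $c_q\ge1$, depending only on $q$, such that $\max_{[-\zeta,\zeta]}|p|\le(c_q/\zeta)\int_0^\zeta|p|$. Since $\int_0^\zeta\psi\le2\varphi(1)$,

$$\max_{[-\zeta,0]}\psi\le\frac{2c_q}\zeta\big(\varphi(1)+Q\zeta^q\big)\le\frac{2c_q}\zeta\Big(\varphi(1)+\frac\mu4\|x-a\|^2\Big).$$

Take $\vartheta=c_q/\zeta$. □

In cases (a)–(c), the term $\frac\mu4\|x-a\|^2$ was not needed.

## Appendix C

**Proof of Theorem 2.** Condition on the random bits of the method, so that its indices are fixed. We may assume that its output lies in $X$. Below, "likely" means with probability tending to one as $T\to\infty$, uniformly in $m\ge T^6$. We use Chernoff's bounds, including the form

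$$\Pr(Y\ge2\,\mathbb EY+t)\le e^{-t} \tag{15}$$

for a sum $Y$ of independent variables with values in $[0,1]$.

*Step 1: the random sets.* Put $p_\omega=1$ on the path and $p_\omega=p_{\omega'}/4$ off it. Then $\sum_\omega p_\omega\le2T$. Let

$$z^\omega=\min\Big\{1,\sum_{\tilde\omega\ne\omega}p_{\tilde\omega}\mathbf 1_{S_{\tilde\omega}}\Big\}$$

coordinatewise. It is likely that, for all nodes,

$$\big||S_\omega|-s\big|\le\delta s,\qquad\sum_{i\in\Gamma_\omega}z_i^\omega\le\frac{\delta s}2. \tag{16}$$

Indeed, given the path, the last sum has independent summands $\mathbf 1[i\in\Gamma_\omega]z_i^\omega$ and mean at most $2T\delta^2s=\delta s/50$. There are fewer than $2^T$ nodes, while $\delta^2s=\Omega(T^2)$. Steps 2–4 assume (16).

*Step 2: smoothness and regularity.* Write $\rho''=c\chi^\nu$, where $\chi=(t(2\delta-t))_+/\delta^2\in[0,1]$. The normalization gives $c\le(\nu+1)/(2\delta)$. Since $\chi^{\nu-1}\le2(\chi^\nu+2^{-\nu})$,

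$$|\rho'''|\le\frac{4\nu}\delta\big(\rho''+c\,2^{-\nu}\big).$$

Apart from an affine function, $h_i$ is a sum of copies of $\rho$ composed with affine forms. The squares of their linear parts sum to at most $(2+3T)\|x\|^2\le5T\|x\|^2$. Each form varies by at most $3$ on $X$. In particular, (h1) holds with $L=5Tc$.

Choose $\nu\ge2$, with $\nu=O(\log T)$, so that $5Tc\,2^{-\nu}\le\mu/2$. Then $\kappa=O(T^5\log T)$.

Replacing $\rho(t)$ by $\rho(t)+c\,2^{-\nu}t^2/2$ adds to $h_i$ a convex quadratic with Hessian at most $\mu/2$. The modified function satisfies Proposition 1(c) with $M=12\nu/\delta$, and hence satisfies (h2) without its last term. Its divergence lies between $D_i(x,a)$ and $D_i(x,a)+\frac\mu4\|x-a\|^2$. So $h_i$ satisfies (h2) with $\vartheta=4+24\nu/\delta=O(T\log T)$.

*Step 3: the optimal value.* Define $x^\circ$ by $y^\circ=\min\{1,\sum_\omega p_\omega\mathbf 1_{S_\omega}\}$ and $\eta^\circ_\omega=p_\omega/4$. The function $C_\omega$ is monotone and sublinear, and $C_\omega(\mathbf 1_{S_\omega})\le\frac14$. By (16),

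$$C_\omega(y^\circ)\le\frac{p_\omega}4+C_\omega(z^\omega)\le\frac{p_\omega}4+\delta .$$

Thus $x^\circ\in X$. Also $\|x^\circ\|^2\le5T$ and $A_\omega(x^\circ)\le p_\omega$.

For numbers $t_j\in[0,1]$ we have $(\sum_jt_j-1)_+\le\sum_{j<k}t_jt_k$. Hence

$$\sum_i(h_i(x^\circ))_+\le\sum_{\{\omega,\tilde\omega\}}p_\omega p_{\tilde\omega}\,|S_\omega\cap S_{\tilde\omega}|,$$

where the sum is over pairs of distinct nodes. The unconditional mean of the right side is at most $2T^2s^2/m=s/160000$. So it is at most $s/40$ with probability at least $0.99$. In that case

$$F^*\le\frac s{20m},\qquad\|x^*\|^2\le\frac{2F^*}\mu\le10T .$$

This completes (a).

*Step 4: accurate points identify the leaf.* Call a node *open* at $x$ if $\eta_\omega>\delta$. At most $100T^2$ nodes are open at any point of $X$.

Suppose that $F(x)\le F^*+\varepsilon$. Then $\sum_i(h_i(x))_+\le s/4$. Let $S'_k$ be the part of $S_{\omega_k}$ outside the other sets of the path. These parts are disjoint, and $|S'_k|\ge(1-2\delta)s$ by (16). Put $V_k=\sum_{i\in S'_k}(h_i(x))_+$, $b_k=\min\{1,B_{\omega_k}(y)\}$ and $b_{-1}=1$.

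By (11), $A_{\omega_k}\ge B_{\omega_{k-1}}-5\delta$ for $k\ge1$. So for every $k\ge0$ and $i\in S'_k$ we have $y_i\ge(b_{k-1}-5\delta)_+-(h_i(x))_+$. Summing over $S'_k$ gives

$$b_k\ge b_{k-1}-7\delta-V_k/s .$$

Therefore $b_{T-1}\ge\frac12$. Since $C_\omega\ge B_\omega/16$, the leaf $\omega_{T-1}$ is open at $x$.

*Step 5: the leaf remains hidden.* Let $b=\lceil2\log_2m\rceil$. Count the output as one last point. Divide the points of the method into consecutive windows of length $\lfloor m/32\rfloor$, numbered $j=0,1,\dots$. By hypothesis, $(j+1)b\le T$ for each window used.

Consider a modified oracle that, in window $j$, omits the links leaving $\omega_k$ for all $k\ge jb$. For the run with this oracle, the following three events are likely.

(i) *No point of window $j$ opens a node $\omega_k$ with $k\ge(j+1)b-1$.* Such a point depends on the path only through $\omega_0,\dots,\omega_{jb}$. Given these nodes and all the sets, $\omega_k$ is uniform among at least $2^{b-1}$ nodes. A union bound over points and depths gives failure probability $O(mT^4\,2^{-b})=O(T^{-2})$.

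(ii) *The indices of each window include at most $s/16$ elements of each $S_{\omega_k}$.* The indices are fixed, and the expected intersection is at most $s/32$.

(iii) *The unread part of each relevant set has small weight.* To state this precisely, fix a point $(y,\eta)$ of window $j$ and a depth $k\ge jb$. Condition on the path, all the $\Gamma_\omega$, and all sets $S_\omega$ other than $S_{\omega_k}$. Say that an earlier evaluation of $h_i$ *reads* the bit $\mathbf 1[i\in S_{\omega_k}]$ if it lies in window $j$, or if its point opens the parent of $\omega_k$.

By (11), the earlier answers depend on $S_{\omega_k}$ only through the bits read. Whether a bit is read is determined before its value is seen. Given these bits, $y$ is therefore fixed, and the unread bits in $\Gamma_{\omega_k}$ remain independent with mean $1/32$. By (15), except with probability $e^{-\delta s}$,

$$\sum_{i\in S_{\omega_k},\ i\text{ unread}}y_i\le\frac1{16}\sum_{i\in\Gamma_{\omega_k}}y_i+\delta s .$$

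The event in (iii) is that this holds for all of the at most $mT^2$ pairs of a point and a depth. It is likely because $\delta s=\Omega(\sqrt m)$.

Suppose that (i)–(iii) hold, and consider a point of window $j$ and a depth $k\ge jb$. By (i), all bits read belong to indices of window $j$. Then (ii) and (iii) give

$$B_{\omega_k}(y)\le C_{\omega_k}(y)+\delta\le\eta_{\omega_k}+2\delta .$$

Every omitted link thus vanishes at this point, together with its gradient. The modified run is therefore also the true run. By (i), its output does not open $\omega_{T-1}$, and Step 4 gives (b). For large $T$, the total failure probability is below $1/4$. □
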